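# On the agreement of basic and percentile bootstrap intervals

Claude

*Autonomous unpublished manuscript*

## Sur la concordance des intervalles bootstrap de base et percentile

### Abstract

Basic and percentile bootstrap intervals coincide at every level when the bootstrap distribution is symmetric about the estimate. This paper studies what such agreement implies for an arbitrary real estimator computed from a large sample of independent observations. Consider the samples on which the intervals nearly agree at all levels, the bootstrap spread is positive, and no small group of observations has much effect on the bootstrap distribution. On these samples, apart from an event of small probability, the estimator is within a small fraction of that spread of a polynomial of degree at most two in normal variables. If the bootstrap tails also satisfy an exponential bound, the polynomial can be taken to be normal. The tolerances are uniform over all estimators and distributions, but are not explicit. Examples show that degree two does occur and that the condition on small groups is needed. When the bootstrap limit is a functional of a shifted Gaussian process, symmetry obeys a zero-one law. For nondegenerate cube root estimators with their usual bootstrap limit, the two intervals therefore disagree with probability tending to one.

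*Key words and phrases:* Bootstrap diagnostic; central limit theorem; cube root asymptotics; jackknife-after-bootstrap; percentile interval; zero-one law.

*MSC 2020:* Primary 62G09; secondary 62G20, 60F05.

### Résumé

On considère un estimateur réel quelconque, calculé sur un grand échantillon d'observations indépendantes. Supposons que sa loi bootstrap soit presque symétrique autour de l'estimation, de dispersion positive et peu sensible au retrait de quelques observations. Sur ces échantillons, hors d'un événement de faible probabilité, l'estimateur est proche, à l'échelle de cette dispersion, d'un polynôme gaussien de degré au plus deux. Une borne exponentielle sur les queues bootstrap permet de prendre ce polynôme normal. Les tolérances sont uniformes, mais non explicites. Une loi du zéro-un est obtenue lorsque la limite bootstrap provient d'une translation gaussienne.

## 1. INTRODUCTION

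A user of the bootstrap sees one histogram, computed from one sample. The percentile interval is read directly from it, and the basic interval is read from its reflection about the estimate. Theorems which justify these intervals usually assume properties of the estimator and the population that the user cannot verify. Whether the two intervals agree, on the other hand, can be seen at once.

Léger and MacGibbon (2006) showed how large the disagreement can be for the cube root estimators of Kim and Pollard (1990). In their simulation of Chernoff's modal estimator, ordinary 90% basic intervals covered little more than half of the time, while percentile intervals of the same length overcovered. Chiang and Rafi (2026) report errors in the same directions under multiway dependence. The inconsistency of the bootstrap in cube root problems was established by Abrevaya and Huang (2005) and Sen, Banerjee and Woodroofe (2010), and a remedy was given by Cattaneo, Jansson and Nagasawa (2020). Léger and MacGibbon regarded the discrepancy between the two intervals as a rare phenomenon. We ask the converse question: for which estimators can the intervals agree?

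The closest earlier work is of two kinds. The first derives regularity from the consistency of the bootstrap within a given class. Mammen (1992) treats linear statistics, Beran (1997) locally asymptotically normal models, and Fang and Santos (2019) directionally differentiable functionals. Consistency, however, cannot be observed.

The second kind proposes diagnostics, as in Efron (1992), Beran (1997) and Canty, Davison, Hinkley and Ventura (2006). Cavaliere, Fanelli and Georgiev (2025) test whether the bootstrap distribution is normal. Their general power theorem assumes that its limit differs almost surely from the normal law, a property which they examine model by model. To our knowledge, no earlier theorem deduces the distribution of an arbitrary estimator from the observed symmetry of its bootstrap distribution.

In this paper we prove such a theorem. The observations are only assumed to be independent, and the estimator to be measurable. The other hypotheses concern the bootstrap output for the sample at hand:

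- it is nearly symmetric about the estimate, with positive spread;
- it changes little when a few observations are deleted;
- its tails nearly satisfy an exponential bound.

For large $n$, on the event that these three checks are passed, the estimator is close to a normal variable on the scale of the bootstrap spread, except with small probability. The event need not have probability near one, and the shape and spread of the histogram may vary from sample to sample. Without the tail check, the normal variable must be replaced by a quadratic polynomial in normal variables.

The result has three limitations. The tolerances come from a compactness argument and are not explicit. Agreement is required at all levels. Finally, adding a constant to an estimator changes none of the checks, so they say nothing about bias.

Section 2 states the main theorem, and Section 3 gives examples which show that it is sharp in three respects. Section 4 proves the rigidity property of Gaussian shifts on which the theorem rests, and deduces a zero-one law that applies to cube root estimators. Section 5 concludes. The main theorem is proved in the Appendix.

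## 2. AGREEMENT OF THE INTERVALS FOR AN ARBITRARY ESTIMATOR

Let $X=(X_1,\ldots,X_n)$ have independent components in a measurable space. They need not be identically distributed. Let $T=T_n(X)$, where each $T_n$ is a real measurable function.

For the ordinary bootstrap, $T^*$ is $T_n$ evaluated at $n$ observations drawn with replacement. Our proofs also cover half-sampling, where $T^*$ is $T_{\lfloor n/2\rfloor}$ evaluated at $\lfloor n/2\rfloor$ observations drawn without replacement. The limiting fraction of the indices used by a resample is $p=1-e^{-1}$ in the first case and $p=1/2$ in the second. Put
$$c=\{p/(1-p)\}^{1/2},$$
so that $c=\sqrt{e-1}\approx1.31$ for the ordinary bootstrap and $c=1$ for half-sampling.

We write $P^*$ and $\mathcal L^*$ for probabilities and laws given $X$, and $d_\infty$ for the Kolmogorov distance. Let $\mu=\mathcal L^*(T^*)$. For a set $S$ of at most $n/2$ indices, let $\mu^S$ be the same law given that no index of $S$ is drawn. These are the laws used in the jackknife-after-bootstrap of Efron (1992). Let
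$$r_\alpha=\inf\{u\ge0:P^*(|T^*-T|>u)\le\alpha\},\qquad r=r_{1/2}.$$
We call $r$ the bootstrap spread. The three diagnostics are
$$A=d_\infty\{\mathcal L^*(T^*-T),\ \mathcal L^*(T-T^*)\},$$
$$J_k=\max_{|S|\le k}d_\infty(\mu^S,\mu),\qquad
L_K=\sup_{u\ge0}\big\{P^*(|T^*-T|>ur)-2e^{-u/K}\big\}.$$

Percentile endpoints are obtained by adding quantiles of $T^*-T$ to $T$, and basic endpoints by adding quantiles of $T-T^*$. Hence $A$ is the largest difference between the levels that the two methods attach to the same endpoint. When $A=0$, both intervals of level $1-\alpha$ equal $T\pm r_\alpha$, up to the convention used for quantiles.

**Condition 1.** *Given $\delta$, $k$ and $K$, consider the following properties of the observed sample:*

*(i) $A\le\delta$ and $r>0$;*

*(ii) $J_k\le\delta$;*

*(iii) $L_K\le\delta$.*

*Let $C$ be the event that (i) and (ii) hold, and $C'$ the event that all three hold.*

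We call a law *quadratic* if it is the law of
$$\theta+\sum_{j\ge1}\{a_jN_j+b_j(N_j^2-1)\},\qquad \sum_j(a_j^2+b_j^2)<\infty,$$
where the $N_j$ are independent standard normal variables. Point masses count as normal laws.

**THEOREM 1.** *For every $\varepsilon>0$ and $K>0$ there exist $\delta>0$, $k$ and $n_0$ such that the following holds for every $n\ge n_0$, every distribution of the independent observations and every estimator.*

*(a) On an extension of the probability space there is a variable $Z$ with a quadratic law such that*
$$P(C,\ |T-Z|>\varepsilon r)\le\varepsilon.$$

*(b) There are constants $\theta$ and $\sigma\ge0$ and, on an extension of the probability space, a variable $Z'\sim N(\theta,\sigma^2)$ such that*
$$P(C',\ |T-Z'|>\varepsilon r)\le\varepsilon$$
*and*
$$P(C',\ |T-\theta|>c\,r_\alpha)\le\alpha+\varepsilon\qquad\text{for all }0<\alpha\le1/2. \tag{1}$$

The laws of $Z$ and $Z'$ depend on $n$, the estimator and the population. The constants $\delta$, $k$ and $n_0$ do not. Inequality (1) bounds the probability that the checks are passed and the interval $T\pm c\,r_\alpha$ nevertheless misses the centre $\theta$.

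When the estimator has a limit law, the distance of this law from normality is a lower bound on the probability that a check fails.

**COROLLARY 1.** *Suppose that $\tau_n(T_n-\theta_n)$ converges in distribution to $G$ and that $\tau_nr=O_P(1)$, for constants $\theta_n$ and $\tau_n>0$. Fix $K$, and define $C_n$ and $C_n'$ with any $\delta_n\to0$ and $k_n\to\infty$, $k_n\le n/2$. Then, with $d_{TV}$ the total variation distance,*
$$\liminf_n\{1-P(C_n)\}\ge\inf_{\Lambda\text{ quadratic}}d_{TV}(G,\Lambda),\qquad
\liminf_n\{1-P(C_n')\}\ge\inf_{\Lambda\text{ normal}}d_{TV}(G,\Lambda).$$
*If $P(C_n)\to1$ then $G$ is quadratic, and if $P(C'_n)\to1$ then $G$ is normal.*

*Remark:* Regular estimators pass the checks. Suppose that the observations are identically distributed and that, for the ordinary bootstrap,
$$T^*-T=n^{-1}\sum_i\{g(X_i^*)-g(X_i)\}+o_P(n^{-1/2}),\qquad 0<\operatorname{var}g(X_1)<\infty.$$
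For fixed $k$, the probability of omitting $S$ is bounded below over $|S|\le k$, so the remainder stays negligible under each such conditioning. Also $\max_i|g(X_i)|=o_P(n^{1/2})$. The bootstrap central limit theorem therefore holds uniformly over these sets $S$. It follows that $P(C')\to1$ for every fixed $\delta$, $k$ and $K\ge2$.

## 3. THREE EXAMPLES

The examples concern the ordinary bootstrap with continuous observations. They are artificial and serve only to mark the limits of Theorem 1.

The first two use the following device. The sample has no ties, while a resample has ties with probability tending to one. Given the multiset of resampled values, its distinct orderings are equally likely, whether or not we condition on omitting $S$. The lexicographic rank of the ordering thus supplies an asymptotically uniform variable. Within a single function $T_n$ we may therefore prescribe both the value on untied samples and, up to $o_P(1)$ in $d_\infty$, the law of $T^*$ given the resampled multiset.

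*Example 1: the intervals can agree for a chi-squared estimator.* For small $a>0$ and $|s|\le2$, let
$$m_0(s)=\frac{2as(1+2|s|)^2}{1+\{1-16a^2s^2(1+2|s|)^2\}^{1/2}}.$$
This solves $m_0=as\{(1+2|s|)^2+4m_0^2\}$. Let $m$ be $m_0$ multiplied by a smooth even function which equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$.

The function $m$ is odd, its derivative is Lipschitz, and $\int|m''|=O(a)$. By Fourier inversion, $m(s)=\int\sin(sx)v(x)\,dx$ for a bounded odd function $v$, and $|v(x)|\le1/(\pi x^2)$ if $a$ is small enough. Thus $1/(\pi x^2)+v(x)$ is a Lévy density. With $\kappa(s)=|s|-im(s)$, it follows that $e^{-t\kappa}$ is a characteristic function for every $t\ge0$.

For standard normal $N$,
$$E\,e^{-(w+N)^2\kappa}=(1+2\kappa)^{-1/2}\exp\{-w^2\kappa/(1+2\kappa)\}. \tag{2}$$
By construction, $\operatorname{Im}\{\kappa/(1+2\kappa)\}=-as$ for $|s|\le1$. Let $\nu_y$ be the law with characteristic function
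$$e^{-y^2\kappa(s)}\ \overline{\{1+2\kappa(s)\}^{-1/2}}\ (1-|s|)_+ .$$
The second factor is a characteristic function by (2) with $w=0$, and the third is that of the Fejér density. By (2), the mixture $E\nu_{w+N}$ is exactly symmetric about $aw^2$ for every $w$.

Take standard normal observations. Put $T=an\bar X^2$ on untied samples, and let $T^*$ have law $\nu_y$ with $y=n^{1/2}\bar X^*$. The laws $\nu_y$ are weakly continuous in $y$ and have uniformly bounded densities. The bootstrap central limit theorem then gives $r=O_P(1)$ and $P(C)\to1$ for all fixed $\delta$ and $k$. Yet $T/a$ is chi-squared with one degree of freedom. So "quadratic" cannot be replaced by "normal" in part (a).

*Example 2: the deletion check is needed.* Take uniform observations on $(0,1)$. Let $M$ be the number of them in $(0,1/n)$, and put $T=1\{M=0\}$ on untied samples. Let $g_t(x)=e^{-|x-t|}/2$. If a resample contains $j$ distinct values in $(0,1/n)$, let $T^*$ have density
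$$g_0+\{-1/(e-1)\}^j(g_1-g_0).$$
This is nonnegative because $g_1\le eg_0$.

Given the sample, $j$ is asymptotically binomial with parameters $M$ and $1-e^{-1}$. Under that law the mean of $\{-1/(e-1)\}^j$ is $1\{M=0\}$. Hence $\mathcal L^*(T^*-T)$ converges to the Laplace law, and parts (i) and (iii) of Condition 1, with $K=2$, hold with probability tending to one. But $T$ has a nondegenerate two-point limit, which is not quadratic.

*Example 3: the factor in (1) cannot be lowered.* Let $T$ be the mean of the distinct values in a standard normal sample. Then $T^*$ is the mean of a simple random subsample of size $pn+o_P(n)$. All three checks, with $K\ge2$, are passed with probability tending to one. The bootstrap limit of $n^{1/2}(T^*-T)$ is $N(0,c^{-2})$, whereas $n^{1/2}T$ is $N(0,1)$.

## 4. GAUSSIAN SHIFTS AND CUBE ROOT ESTIMATORS

In many nonstandard problems the bootstrap has a limit of the following form. Symmetry alone then suffices.

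**Condition 2.** *There are independent copies $W,W'$ of a centred Gaussian element of a separable Fréchet space, a real Borel function $\phi$, and constants $\theta_n$ and $\tau_n>0$ such that*
$$\big(\tau_n(T-\theta_n),\ \mathcal L^*\{\tau_n(T^*-\theta_n)\}\big)\ \to\ \big(\phi(W),\ \mathcal L\{\phi(W+W')\mid W\}\big)$$
*in distribution, with the weak topology on the second coordinate.*

This is the form of the bootstrap limit for directionally differentiable functionals (Dümbgen, 1993; Fang and Santos, 2019). It is also the form found for cube root estimators by Abrevaya and Huang (2005).

**THEOREM 2.** *Under Condition 2, exactly one of the following holds.*

*(a) Almost surely $\phi(W+W')=\theta+\ell(W)+\ell(W')$, where $\theta$ is a constant and $\ell$ is a measurable linear functional, possibly zero.*

*(b) Almost surely $\mathcal L\{\phi(W+W')\mid W\}$ is symmetric about no point. In this case*
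$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}P(A\le\delta)=0. \tag{3}$$

*Suppose that (a) holds, $\phi$ is continuous and $\phi(0)=0$. Then $\mathcal L^*\{\tau_n(T^*-T)\}$ converges weakly in probability to the law of $\phi(W)$. If this law is nondegenerate, $A\to0$ in probability.*

For cube root estimators, $W$ is a centred Gaussian process on $\mathbb R^d$ with continuous paths, whose covariance satisfies $H(\lambda s,\lambda t)=\lambda H(s,t)$ for $\lambda>0$. A linear combination of the coordinates of the estimator corresponds to
$$\phi(x)=b'\arg\max_t\{x(t)-t'Vt/2\}, \tag{4}$$
where $V$ is positive definite and the maximizer for $x=W$ is almost surely unique.

**COROLLARY 2.** *If Condition 2 holds with (4) and $\phi(W)$ is not almost surely constant, then alternative (b) holds.*

*Proof:* By scaling, $\phi(W+W')$ has the law of $2^{1/3}\phi(W)$, and $W(0)=0$. If the maximizer for $W$ has norm in $[R,2R]$, then $\sup_{|t|\le2R}W(t)\ge c_1R^2$ for a constant $c_1>0$. This supremum has the law of $(2R)^{1/2}\sup_{|t|\le1}W(t)$. By Fernique's theorem the event has probability at most $c_2\exp(-c_3R^3)$. Summing over dyadic $R$ shows that $\phi(W+W')$ has lighter tails than any nondegenerate normal variable. It is not constant, so (a) is impossible. ∎

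Both theorems rest on the next lemma. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{\mathbb N}$. For $0<\rho<1$, put $c_\rho=\rho/(1-\rho^2)^{1/2}$ and
$$U_\rho G(w)=\int G\{\rho w+(1-\rho^2)^{1/2}y\}\,\gamma(dy).$$
This operator multiplies the Wiener chaos of order $d$ by $\rho^d$, so it is injective on $L^2(\gamma)$.

A *$\rho$-shift family* is a family $\mu_w(\cdot)=U_\rho\{\nu(\cdot)\}(w)$, where $y\mapsto\nu_y$ is any probability kernel from $\mathbb R^{\mathbb N}$ to $\bar{\mathbb R}=[-\infty,\infty]$. We say that a law $\mu$ on $\bar{\mathbb R}$ has *centre* $t\in\mathbb R$ if $\mu(\mathbb R)>0$ and $\mu$ is invariant under $x\mapsto2t-x$. A law has at most one centre.

The use of Hadamard's theorem below is in the spirit of Cramér's characterization of the normal law. Part (c) is the classical Neyman–Pearson bound for median unbiased estimators; see Pfanzagl (1970).

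**LEMMA 1.** *Suppose that a $\rho$-shift family has a centre $f(w)$ for all $w$ in a set of positive measure.*

*(a) It has a centre for almost every $w$, and $f$ belongs to the sum of the Wiener chaoses of orders at most two. In particular $f$ has a quadratic law.*

*(b) Suppose also that the Fourier transform of the restriction of $\mu_w$ to $\mathbb R$ has unbounded support for $w$ in a set of positive measure. Then $f(w)=\theta+\sum_ja_jw_j$ almost everywhere, with $\sigma^2=\sum_ja_j^2<\infty$.*

*(c) In case (b), if $\sigma>0$, then for almost every $w$ and all $u\ge0$,*
$$\mu_w\{x:|x-f(w)|>u\}\ge2\Phi(-c_\rho u/\sigma).$$

*Proof:* Let $F=U_\rho G$ with $|G|\le1$, and let $h$ have finitely many nonzero coordinates. For every $w$ and real $z$,
$$F(w+zh)=\int G\{\rho w+(1-\rho^2)^{1/2}y\}\exp\{c_\rho z\langle h,y\rangle-c_\rho^2z^2|h|^2/2\}\,\gamma(dy). \tag{5}$$
The right side is an entire function of $z$, with modulus at most
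$$\exp\{c_\rho^2|h|^2(\operatorname{Im}z)^2/2\}. \tag{6}$$

A polynomial in such functions $F$ is analytic in each coordinate of $w$. Every one-coordinate section of its zero set is therefore null or full. The indicator of the zero set is then almost surely unaffected by resampling any one coordinate. By Kolmogorov's zero-one law, *the zero set has measure 0 or 1.*

*Symmetry holds almost everywhere.* Put $F_s(w)=\int_{\mathbb R}e^{isx}\mu_w(dx)$. We claim that $\mu_w$ has a centre if and only if $F_0(w)>0$ and
$$\mu_w\{\infty\}=\mu_w\{-\infty\},\qquad F_{ms}F_{-s}^m=F_{-ms}F_s^m\quad(s\in\mathbb R,\ m\ge1). \tag{7}$$
Necessity is clear. For sufficiency, write $F_s=|F_s|e^{i\chi(s)}$ near $s=0$, with $\chi$ continuous and $\chi(0)=0$. By (7), $\chi(ms)-m\chi(s)\in\pi\mathbb Z$ while $ms$ stays in this neighbourhood, so the difference vanishes by continuity. Hence $\chi(s)=ts$ near 0 for some $t$. Applying (7) at $s/m$ with $m$ large shows that $e^{-ist}F_s$ is real for every $s$. This proves the claim.

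It suffices to check (7) for rational $s$. The zero-one property therefore shows that a centre exists almost everywhere. By Fubini's theorem and (5), for almost every $w$ the identities (7) and $F_0>0$ hold at *all* points $w+h$ with $h$ finitely supported. Fix such a $w$.

*The centre is quadratic along lines.* Fix $h$ and write $F_s(z)$ and $f(z)$ for the values at $w+zh$. On a compact real interval of values of $z$, we have $\operatorname{Re}F_s(z)>0$ for all small $s$, and then $f(z)=s^{-1}\operatorname{Arg}F_s(z)$. Thus $f(z)$ is continuous.

Take $s\ne0$ such that $F_s(\cdot)$ is not identically zero, as is the case for all small $s$. By (7), the meromorphic function $u_s=F_s/F_{-s}$ equals $u_{s/m}^m$ for every large $m$. The order of any zero or pole of $u_s$ is therefore divisible by every large integer, so there are none.

Hence $F_s$ and $F_{-s}$ have the same zeros. By (6) they have order at most two, and Hadamard's factorization theorem shows that $u_s$ is the exponential of a polynomial of degree at most two. On the real line $u_s(z)=e^{2isf(z)}$. By continuity, $f(z)$ is a real polynomial $Q(z)$ of degree at most two.

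*The leading coefficient.* Let $q$ be the coefficient of $z^2$ in $Q$. For any $s$ as above, the entire function $R=F_se^{-isQ}=F_{-s}e^{isQ}$ is not identically zero. Its two expressions and (6) give
$$\log|R(z)|\le c_\rho^2|h|^2(\operatorname{Im}z)^2/2-|s|\,|\operatorname{Im}Q(z)|.$$
The average of the right side over the circle $|z|=t$ is $(c_\rho^2|h|^2/4-2|sq|/\pi)t^2+O(t)$. By Jensen's formula, the average of the left side is bounded below as $t\to\infty$. Therefore
$$|sq|\le\pi c_\rho^2|h|^2/8. \tag{8}$$
Under the hypothesis of (b), the zero-one property provides arbitrarily large rational $s$ with $F_s\ne0$ almost everywhere. Then (8) gives $q=0$ for almost every $w$ and every $h$.

*From lines to the whole space.* Let $d=2$ in case (a) and $d=1$ in case (b). We have shown that, for almost every $w'$ and every $m$, the function
$$(w_1,\ldots,w_m)\mapsto f(w_1,\ldots,w_m,w'_{m+1},w'_{m+2},\ldots)$$
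is a polynomial of degree at most $d$. These functions converge to $f(w)$ in $\gamma\otimes\gamma$-probability, as one sees by approximating $f$ by functions of finitely many coordinates. Fixing a suitable $w'$ and a subsequence, $f$ is a limit in probability of polynomials of degree at most $d$. Such a limit lies in the sum of the chaoses of orders at most $d$ (Janson, 1997, Chapter 6). Diagonalizing the second-order part gives a quadratic law. This proves (a) and (b).

*The tail bound.* Let $h$ be finitely supported with rational entries. For almost every $w$, the point $f(w)+\langle a,h\rangle$ is the centre of $\mu_{w+h}$. If $\langle a,h\rangle>u$, the set $B=(f(w)+u,\infty]$ thus has $\mu_{w+h}(B)\ge1/2$. By (5) and the Neyman–Pearson lemma, $\mu_w(B)\ge\Phi(-c_\rho|h|)$. The infimum of $|h|$ over these $h$ is $u/\sigma$. The lower tail has the same mass by symmetry. ∎

*Proof of Theorem 2.* The alternatives are clearly exclusive. Write $W=\sum_jw_je_j$ with $w\sim\gamma$ (Bogachev, 1998, Section 3.5), and regard $\phi$ as a function of the coordinates. Then $\mu_w=\mathcal L\{\phi(w+w')\mid w\}$ is a $2^{-1/2}$-shift family.

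Suppose first that almost surely $\mu_w$ has no centre. The Lévy distance between the bootstrap laws of $\tau_n(T^*-T)$ and $\tau_n(T-T^*)$ is at most $A$. By Condition 2 it converges in distribution to a strictly positive variable. This gives (3).

Otherwise Lemma 1 applies. Each $F_s$ is the image under $U_\rho$ of a function of modulus one. By injectivity and the zero-one property, it is nonzero almost everywhere. So part (b) of the lemma holds, and after a change of basis the centre is $\theta+\sigma w_1$.

By the injectivity of $U_\rho$ in the remaining coordinates, for almost every $y_\perp=(w_j+w_j')_{j\ge2}$ and all real $x$ and $s$,
$$E\exp[is\{\phi(x+N,y_\perp)-\theta-\sigma x\}]\quad\text{is real}. \tag{9}$$
Fix such a $y_\perp$. Put $\xi(x)=\phi(x,y_\perp)-\theta-\sigma x$ and $g_s=e^{is\xi}$. We must show that $\xi=0$ almost everywhere.

Let $H_tg$ denote the convolution of $g$ with the $N(0,t)$ density. For bounded $g$, this is an entire function which is bounded on horizontal strips. The expectation in (9) equals $e^{-s^2\sigma^2/2}H_1g_s(x+is\sigma)$. Gaussian convolution is injective on bounded functions, so $H_tg_s$ is real on the line $\operatorname{Im}z=s\sigma$ for every $0<t<1$. If $\sigma=0$, each $g_s$ is real and $\xi=0$.

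Let $\sigma>0$ and $s>0$. By reflection, $H_tg_s(x+2is\sigma)=\overline{H_tg_s(x)}$. Let $t\downarrow0$ in the Poisson formula for the strip $0<\operatorname{Im}z<2s\sigma$. We obtain an analytic function $v_s$ with $|v_s|\le1$, which is real on the middle line and has boundary values $g_s$ below and $\bar g_s$ above.

The bounded analytic functions $v_{2s}$ and $v_s^2$ have the same boundary values on the real line, so they coincide in the smaller strip. Hence $|v_{2s}|=1$ on the line $\operatorname{Im}z=2s\sigma$, which is interior to the strip of $v_{2s}$. By the maximum principle $v_{2s}$ is a real constant. Thus $g_{2s}$ is real almost everywhere for every $s>0$, and $\xi=0$. This proves (a).

Finally, suppose that (a) holds, $\phi$ is continuous and $\phi(0)=0$. For $h$ in the span of the $e_j$, the difference $\phi(y+h)-\phi(y)$ is almost surely constant under the law of $W+W'$. By continuity it equals $\phi(h)$ on the support, which is the closure of that span. So $\phi$ is linear on the support, and $\phi(W+W')-\phi(W)=\phi(W')$ is centred normal. The last assertions follow from Condition 2 and Pólya's theorem. ∎

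## 5. CONCLUSION

Agreement of the basic and percentile intervals at all levels is a strong restriction on an estimator. In large samples of independent observations, together with a positive spread and the deletion check, it leaves only normal and quadratic behaviour on the scale of the bootstrap spread. An exponential tail check removes the quadratic case. These conclusions hold on the event that the checks are passed, whatever the estimator does on other samples.

The disagreement seen for Chernoff's estimator is thus an instance of a general rule: under Condition 2, the intervals disagree whenever the limiting functional is not affine. To turn Theorem 1 into a calibrated test one would need usable values of $\delta$ and $k$, which our proof does not provide.

## APPENDIX

We prove Theorem 1 by showing that, on the event that the deletion check is passed, the bootstrap law of any estimator behaves in the limit like a shift family. Lemma 1 then applies. Throughout, fix $p<p_1<\rho^2<1$ and put $\lambda=p_1/\rho^2$.

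For a square-integrable function $G$ of independent variables, with values in a Hilbert space, let $G^{=U}$ be its Hoeffding component indexed by the set $U$. The influence of coordinate $i$ is
$$\operatorname{Inf}_i(G)=\sum_{U\ni i}E\|G^{=U}\|^2.$$
Averaging over a set of coordinates increases no influence. It changes $G$, in mean square, by at most the sum of the influences of those coordinates.

We use the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010, Theorem 3.18) in the following form.

*Invariance principle.* Let $Q$ be a real multilinear polynomial of degree at most $d$ in independent ensembles of centred orthonormal variables. Suppose that each ensemble is defined on a finite probability space whose atoms have mass at least $\beta$. Suppose also that $\operatorname{var}Q\le1$ and that all influences are at most $\eta$. If $|\Psi'''|\le1$, replacing the variables by independent standard normal ones changes $E\Psi(Q)$ by at most $C(d,\beta)\eta^{1/2}$.

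The deletion check need not hold with high probability, so the bootstrap law itself may have large influences. The next lemma replaces it by a function with small influences which is close to it wherever the check holds.

**LEMMA 2.** *For $B,\eta>0$ there is an integer $k=k(B,\eta)$ with the following property. Let $(x_i,z_i)$, $i\le n$, be independent pairs. For $|S|\le k$, let $G^S$ be a function of $(z_i)_{i\notin S}$ with values in the unit ball of a Hilbert space and $\sum_i\operatorname{Inf}_i(G^S)\le B$. Put $F^S=E(G^S\mid x)$.*

*Then there is a function $G^\circ$, obtained by averaging a convex combination of the $G^S$ over some coordinates, whose influences are all at most $\eta$ and for which $F^\circ=E(G^\circ\mid x)$ satisfies*
$$\|F^\circ-F^\emptyset\|\le\max_{|S|\le k}\|F^S-F^\emptyset\|+\zeta,\qquad E\zeta^2\le\eta^2.$$

*Proof:* Take an integer $m\ge4/\eta^2$. Choose $t_m,t_{m-1},\ldots,t_1\in(0,\eta]$, in that order, so that $t_j\sum_{l>j}B/t_l\le1/m$. Let $k\ge\sum_jB/t_j$. Starting from $S_1=\emptyset$, define
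$$V_j=\{i:\operatorname{Inf}_i(G^{S_j})>t_j\},\qquad S_{j+1}=S_j\cup V_j.$$
The sets $V_j$ are disjoint, and $|V_j|\le B/t_j$. Let $x'$ and $z'$ denote the coordinates outside $S_{m+1}$, and put
$$G^\circ=\frac1m\sum_{j=1}^mE(G^{S_j}\mid z').$$
All its influences are at most $\eta$, and $F^\circ=m^{-1}\sum_jE(F^{S_j}\mid x')$.

Let $\bar F_j$ be the average of $F^{S_j}$ over the coordinates in $V_{j+1}\cup\cdots\cup V_m$. By Jensen's inequality $\operatorname{Inf}_i(F^{S_j})\le\operatorname{Inf}_i(G^{S_j})$, so the choice of $t_j$ gives $E\|F^{S_j}-\bar F_j\|^2\le1/m$.

Now $\bar F_j$ depends only on $x'$ and the coordinates in $V_j$. The $\bar F_j$ are therefore independent given $x'$, and their average has conditional mean $F^\circ$. Hence $E\|m^{-1}\sum_j\bar F_j-F^\circ\|^2\le1/m$. The variable $\zeta=\|m^{-1}\sum_jF^{S_j}-F^\circ\|$ then has $E\zeta^2\le4/m$, and the triangle inequality completes the proof. ∎

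The next lemma passes from Gaussian spaces of growing dimension to a fixed one. Decompositions of Gaussian polynomials into asymptotically normal pieces are due to De and Servedio (2014) and Herry, Malicet and Poly (2024), and the criterion of vanishing contractions to Nualart and Peccati (2005). We need a version which keeps track of $U_\rho$.

**LEMMA 3.** *For each $n$, let $G_{n,j}$, $j\ge1$, be polynomials in a finite standard normal vector, with chaos components $G_{n,j}^{=d}$. Suppose that $\sup_n\sum_d\lambda^{-d}E(G_{n,j}^{=d})^2<\infty$ for each $j$. Then there are $G_j\in L^2(\gamma)$ and a $\gamma$-preserving Markov kernel $\Gamma$ such that, along a subsequence,*
$$(G_{n,j},U_\rho G_{n,j})_{j\ge1}\to(G_j,U_\rho\Gamma G_j)_{j\ge1}\quad\text{in distribution}.$$

*Proof:* We take limits along a free ultrafilter. A limit of this kind in a metric space is also a subsequential limit, so this suffices.

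Let $\mathcal H_d$ be the Hilbert space of $L^2$-bounded sequences of elements of the $d$th chaos, modulo those whose norms tend to zero. The Wick product, which corresponds to the symmetrized tensor product of kernels, is a continuous bilinear map $\mathcal H_d\times\mathcal H_e\to\mathcal H_{d+e}$. For $d\ge1$, let $\mathcal P_d$ be the orthogonal complement in $\mathcal H_d$ of all Wick products of two elements of positive lower orders.

By induction on $d$, the Wick monomials of total order $d$ in elements of $\bigcup_e\mathcal P_e$ span a dense subspace of $\mathcal H_d$. So there is a countable orthonormal family $Z_l\in\mathcal P_{d_l}$ such that every sequence $(G_{n,j}^{=d})_n$ lies in the closed span of its Wick monomials, the constant included.

Represent $Z_l$ by variables $Z_{n,l}$ with symmetric kernels $f_{n,l}$, and let $0<e<d_l$. The definition of $\mathcal P_{d_l}$ gives $\langle f_{n,l},a_n\otimes b_n\rangle\to0$ for all unit tensors $a_n,b_n$ of orders $e$ and $d_l-e$. Choosing maximizing tensors, we see that $f_{n,l}$, viewed as a matrix with $e$ row indices and $d_l-e$ column indices, has operator norm tending to zero. Its contraction over $e$ indices with any tensor of bounded norm therefore tends to zero.

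The diagram formula (Janson, 1997, Chapter 7) writes an ordinary product of the $Z_{n,l}$ as a sum over partial pairings of indices belonging to different factors. Each term is the multiple integral of the corresponding contracted tensor. Suppose that two factors share at least one pair but are not completely paired with each other. Contracting them first gives a tensor which tends to zero. By the Cauchy–Schwarz inequality, the whole term then tends to zero in $L^2$.

The only terms that survive are those in which some factors are completely paired, each pair contributing its covariance, and the others form a Wick product. This is the rule for multiplying independent standard normal variables. Taking expectations, the method of moments shows that $(Z_{n,l})_l$ converges to an independent standard normal sequence $(w_l)_l$. Induction on the number of factors shows that the Wick monomial with multiplicities $(m_l)$ differs by $o(1)$ in $L^2$ from the Hermite product $\prod_l\mathrm{He}_{m_l}(Z_{n,l})$.

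Sending each Wick monomial to $\prod_l\mathrm{He}_{m_l}(w_l)$ is thus an isometry. Let $G_j$ be the sum over $d$ of the images of $(G^{=d}_{n,j})_n$. Before the limit, $U_\rho$ multiplies the Wick monomial by $\rho^{\sum m_ld_l}$. The operator $U_\rho\Gamma$ does the same to its image if $\Gamma$ is the product Ornstein–Uhlenbeck kernel with correlation $\rho^{d_l-1}$ in coordinate $l$. If the family $(Z_l)$ is finite, we add unused coordinates. The hypothesis makes the chaoses of high order uniformly negligible, so the lemma follows by $L^2$ approximation. ∎

From now on, the estimator and the distributions may change with $n$, which tends to infinity along some sequence. Let $\mathcal M$ be the compact space of probability measures on $\bar{\mathbb R}$.

**LEMMA 4.** *Let $\delta_n\to0$ and $k_n\to\infty$, and let $C_n$ be events determined by the sample on which $J_{k_n}\le\delta_n$. Along a subsequence, the measures $P(C_n,\ \mu\in\cdot\,)$ converge weakly on $\mathcal M$ to a measure which is at most $\gamma\{w:\mu_w\in\cdot\,\}$, for some $\rho$-shift family $(\mu_w)$.*

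*Proof:* By compactness we may assume that the measures converge. We may also assume that $k_n\le n^{1/2}$.

Let $\mathcal D$ be a countable dense subspace of $C(\bar{\mathbb R})$ over the rationals which contains the constant 1. List its nonzero elements as $\psi_1,\psi_2,\ldots$, and embed $\mathcal M$ in the unit ball of $\ell^2$ by
$$\nu\mapsto\Big(2^{-j}\|\psi_j\|_\infty^{-1}\int\psi_j\,d\nu\Big)_{j\ge1}.$$
The norm induces the weak topology. Each $\psi_j$ is a uniform limit of step functions, so the norm distance between two laws tends to zero uniformly with their Kolmogorov distance.

Put $B=\sup_dd\lambda^d$, and choose $\eta_n\to0$ so slowly that $k(B,\eta_n)\le k_n$. Then choose $M=M_n\to\infty$ so slowly that $C(d,\beta_n)\eta_n^{1/2}\to0$ for every $d$, where $\beta_n=\min(\rho^2/M_n,1-\rho^2)$.

*Step 1: finite sample spaces.* Draw $M$ independent copies of each $X_i$, and select one of them by a uniform label $x_i\in\{1,\ldots,M\}$. The selected vector has the law of $X$. For a bounded function $g$ of this vector, the conditional mean given the array of copies has variance
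$$\sum_{U\ne\emptyset}M^{-|U|}E(g^{=U})^2\le\operatorname{var}(g)/M.$$
Apply this to $1_{C_n}\Psi(\mu)$, for $\Psi$ in a countable dense subset of $C(\mathcal M)$. It follows that we can fix one array for each $n$ without changing the limit of $P(C_n,\ \mu\in\cdot\,)$. The data are now functions of the independent uniform labels $x_i$.

*Step 2: thinning.* Let $b_i$ be independent Bernoulli variables with mean $\rho^2$, independent of $x$. Put $z_i=x_i$ if $b_i=1$ and $z_i=*$ otherwise. Let $R'$ contain each index independently with probability $\lambda$. For $|S|\le k_n$, the set $R=\{i\in R'\setminus S:b_i=1\}$ then contains each index outside $S$ independently with probability $p_1$.

We imitate a resample which omits $S$ as follows. First generate the pattern of repetitions among its indices, which has $pn+o_P(n)$ classes. If $R$ has at least that many elements, assign distinct elements of $R$ to the classes uniformly at random and compute $T^*$. Otherwise return 0. Since $p_1>p$, the probability of failure tends to zero uniformly in $S$. Given the pattern and success, the indices have the correct law by exchangeability.

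Let $G^S(z)\in\mathcal M$ be the law of the output given $z$. It does not depend on $(z_i)_{i\in S}$. Moreover, $F^S=E(G^S\mid x)$ is within $o(1)$ of $\mu^S$ in total variation, uniformly in $x$ and $S$.

We can write $G^S=E_{R'}g_{R'}$, where $\|g_{R'}\|\le1$ and $g_{R'}$ depends only on $(z_i)_{i\in R'}$. Since $g_{R'}^{=U}=0$ unless $U\subset R'$, the Cauchy–Schwarz inequality gives $E\|(G^S)^{=U}\|^2\le\lambda^{|U|}E\|g_{R'}^{=U}\|^2$. Thus
$$\sum_U\lambda^{-|U|}E\|(G^S)^{=U}\|^2\le1, \tag{10}$$
and the influences of $G^S$ sum to at most $B$.

Lemma 2 now provides an $\mathcal M$-valued function $G^\circ$ which satisfies (10) and has influences at most $\eta_n$. Its conditional mean $F^\circ$ satisfies
$$1_{C_n}\|F^\circ-\mu\|\to0\quad\text{in probability}. \tag{11}$$

*Step 3: Gaussian replacement.* Let $\chi(x_i)\in\mathbb R^{M-1}$ be an orthonormal basis of the centred functions of $x_i$. An orthonormal basis of the centred functions of $z_i$ is given by
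$$u_i=b_i\chi(x_i)/\rho,\qquad v_i=(b_i-\rho^2)/\{\rho^2(1-\rho^2)\}^{1/2}.$$
For $\psi\in\mathcal D$, write $\int\psi\,dG^\circ=Q_\psi(u,v)$ with $Q_\psi$ multilinear in these ensembles. Since $E(u_i\mid x)=\rho\chi(x_i)$ and $E(v_i\mid x)=0$,
$$\int\psi\,dF^\circ=Q_\psi\{\rho\chi(x),0\}. \tag{12}$$
Let $y$ and $y'$ be independent standard normal vectors, and put $G_{n,\psi}(y)=Q_\psi(y,0)=E\{Q_\psi(y,y')\mid y\}$.

By (10), truncating the degree produces a uniformly small $L^2$ error. By the choice of $M_n$, the invariance principle therefore applies to these polynomials and to their finite linear combinations. This has two consequences.

First, if $\psi\ge0$ then $Q_\psi(u,v)\ge0$, so the negative part of $Q_\psi(y,y')$ tends to zero in probability. It is bounded in $L^2$ and hence tends to zero in $L^1$. By Jensen's inequality, so does the negative part of $G_{n,\psi}$.

Second, the Gaussian version of (12) is $Q_\psi(\rho y,0)=U_\rho G_{n,\psi}(y)$. By the Cramér–Wold device, $(\int\psi\,dF^\circ)_{\psi\in\mathcal D}$ has the same limits in distribution as $(U_\rho G_{n,\psi})_{\psi\in\mathcal D}$.

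*Step 4: the limit.* Apply Lemma 3 to the $G_{n,\psi}$, and call the limits $G_\psi$. For almost every $y$, the map $\psi\mapsto G_\psi(y)$ is linear over the rationals, is nonnegative on nonnegative functions, and sends 1 to 1. By the Riesz representation theorem, it is integration against a probability kernel $\nu'_y$.

Hence $F^\circ$ converges in distribution to $\mu_w=U_\rho(\Gamma\nu')(w)$, which is a $\rho$-shift family. For continuous $\Psi\ge0$, (11) gives
$$E\{1_{C_n}\Psi(\mu)\}\le E\Psi(F^\circ)+o(1)\to\int\Psi(\mu_w)\,\gamma(dw).\qquad∎$$

**LEMMA 5.** *In Lemma 4, suppose also that $A\le\delta_n$ on $C_n$ and that $\liminf P(C_n,\ |T|+r\le b)>0$ for some finite $b$. Then, along a subsequence, $P(C_n,\ T\in\cdot\,)$ converges weakly on $\mathbb R$ to a measure which is at most a quadratic law $\Lambda$.*

*If moreover $L_K\le\delta_n$ on $C_n$, then $\Lambda=N(\theta,\sigma^2)$. In that case, if $\sigma>0$ and $z_\alpha=\Phi^{-1}(1-\alpha/2)$,*
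$$\limsup P(C_n,\ |T-\theta|>c\,r_\alpha)\le2\Phi(-z_\alpha c/c_\rho),\qquad0<\alpha<1. \tag{13}$$

*Proof:* Pass to a subsequence along which Lemma 4 holds and the laws of $(T,\mu)$, restricted to $C_n$ and to $C_n\cap\{|T|+r\le b\}$, converge on $\bar{\mathbb R}\times\mathcal M$. Call the limits $\Pi$ and $\Pi'$. Then $0\ne\Pi'\le\Pi$.

On $C_n$, both $P^*(T^*\le T)$ and $P^*(T^*\ge T)$ are at least $(1-\delta_n)/2$. By Skorokhod's representation and the portmanteau theorem, $\Pi$-almost every pair $(t,\nu)$ has two properties:

- $t$ is a median of $\nu$;
- if $t$ is finite, $\nu$ is invariant under reflection about $t$.

In addition, $\Pi'$-almost every pair has $|t|\le b$ and $\nu[-b,b]\ge1/2$. For these pairs $t$ is the centre of $\nu$.

By Lemma 4, $\mu_w$ has a centre on a set of positive measure. By Lemma 1(a), it has a centre $f(w)$ almost everywhere, and the law $\Lambda$ of $f$ is quadratic. A law with a centre has mass less than $1/2$ at each infinite point, so its medians are finite. It follows that $t$ is finite and is the centre of $\nu$ for $\Pi$-almost every pair. The first marginal of $\Pi$ is therefore at most $\Lambda$.

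Under the tail condition, $\Pi'$-almost every pair satisfies $\nu\{|x-t|>ub\}\le2e^{-u/K}$ for all $u\ge0$. The Fourier transform of such a law is analytic in a strip, so it has unbounded support. Lemma 1(b) shows that $\Lambda$ is normal.

Let $\sigma>0$. By Lemma 1(c), $\Pi$-almost every pair has $\nu\{|x-t|>u\}>\alpha$ for all $0\le u<\sigma z_\alpha/c_\rho$. In the Skorokhod representation this gives $\liminf r_\alpha\ge\sigma z_\alpha/c_\rho$. The left side of (13) is thus at most $\Lambda\{|t-\theta|\ge\sigma z_\alpha c/c_\rho\}$, which is the right side. ∎

*Proof of Theorem 1.* Choose $\rho^2$ so close to $p$ that
$$2\Phi(-zc/c_\rho)\le2\Phi(-z)+\varepsilon/2\qquad\text{for all }z\ge0.$$
Shrinking the events $C$ and $C'$ preserves the conclusions, so the two parts can be treated separately.

Suppose that one part fails for every choice of constants. We then obtain a sequence of counterexamples with $n\to\infty$, $\delta_n\to0$ and $k_n\to\infty$. Let $C_n$ be the corresponding events, of type $C$ for part (a) and of type $C'$ for part (b). Necessarily $P(C_n)>\varepsilon$.

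*Choice of scale.* Since $r>0$ on $C_n$, there is $s_n>0$ with
$$P(C_n,\ r<s_n)\le\varepsilon/2\le P(C_n,\ r\le s_n).$$
The hypotheses and conclusions are invariant under increasing affine transformations of the estimator, so we take $s_n=1$. Put $B_n=C_n\cap\{r\le1\}$.

*Choice of location.* We claim that $\sup_tP(|T-t|\le1\mid B_n)$ does not tend to zero. Suppose that it does, and let $h_n(t)=P(T\le t\mid B_n)$. Given $B_n$, the variable $h_n(T)$ is asymptotically uniform. Also $|h_n(T^*)-h_n(T)|=o(1)$ uniformly on $\{|T^*-T|\le1\}$. On $B_n$ this event has bootstrap probability at least $1/2$.

A monotone transformation does not increase $J_k$, so Lemma 4 applies to the estimator $h_n(T)$ and the events $B_n$. We obtain a nonzero limiting measure on pairs $(t,\nu)$ with $\nu\{t\}\ge1/2$. Its first marginal has no atoms, and its second is at most the law of a shift family $\mu_w$.

However, the atoms of a shift family lie almost surely in a fixed countable set. To see this, let $\bar\mu=\int\mu_w\,\gamma(dw)$, and divide the complement of its atoms into finitely many Borel sets $I$ with $\bar\mu(I)\le\eta$. Nelson's inequality $\|U_\rho G\|_2\le\|G\|_{1+\rho^2}$ (Janson, 1997, Chapter 5) gives
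$$\sum_IE\mu_w(I)^2\le\sum_I\bar\mu(I)^{2/(1+\rho^2)}\le\eta^{(1-\rho^2)/(1+\rho^2)}.$$
Letting $\eta\to0$, we see that almost surely every atom of $\mu_w$ is an atom of $\bar\mu$. This contradiction proves the claim.

After a translation and along a subsequence, Lemma 5 now applies with $b=2$. Let $\Lambda$ be the law which it provides.

*Coupling.* Divide $\mathbb R$ into intervals $I$ of length at most $\varepsilon$ whose endpoints are not atoms of $\Lambda$. By Lemma 5,
$$\sum_I\{P(C_n,\ T\in I)-\Lambda(I)\}_+\to0.$$
Using auxiliary randomization, select a part of each event $\{C_n,\ T\in I\}$ with probability $\min\{P(C_n,\ T\in I),\Lambda(I)\}$. On that part, draw $Z$ from $\Lambda$ conditioned on $I$. Elsewhere, draw it from the normalized remainder of $\Lambda$. Then $Z\sim\Lambda$ and
$$P(C_n,\ |T-Z|>\varepsilon r)\le P(C_n,\ r<1)+o(1)\le\varepsilon/2+o(1).$$
This contradicts the failure of part (a). In part (b), $\Lambda$ is normal, and only (1) remains to be checked.

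*Coverage.* Fix $\alpha\le1/2$. If $\sigma>0$, (13) bounds the upper limit of the probability in (1) by $\alpha+\varepsilon/2$. If $\sigma=0$, then $T\to\theta$ in probability on $C_n$. Since $r_\alpha\ge r$, the upper limit is then at most $\varepsilon/2$.

Apply these bounds on a finite grid of levels with mesh at most $\varepsilon/4$ which includes $1/2$. As $r_\alpha$ is nonincreasing in $\alpha$, (1) holds simultaneously for all $\alpha\le1/2$ once $n$ is large. This contradicts the failure of part (b). ∎

*Proof of Corollary 1.* Let $\pi=\limsup P(C_n)$, and suppose that $\pi>0$, since otherwise there is nothing to prove. Pass to a subsequence along which $P(C_n)\to\pi$. By tightness, Lemma 5 applies to $\tau_n(T-\theta_n)$. The limiting measure has mass $\pi$ and is at most both $G$ and a quadratic law $\Lambda$. Hence $d_{TV}(G,\Lambda)\le1-\pi$, and $G=\Lambda$ if $\pi=1$. The same argument for $C'_n$ gives a normal $\Lambda$. ∎
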